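# A SHORT PROOF OF THE OPTIMAL DECAY OF THE TRAPEZOIDAL FILTER IN CONTOUR-INTEGRAL EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-point quadrature rule applied to the Cauchy integral over the unit circle yields a rational filter, whose decay at infinity is determined by the degree of its numerator. Ye, Xia, Chan, Cauley, and Balakrishnan proved that this degree is $0$ for the Trapezoidal rule and at least $1$ for the Gauss-Legendre rule (where $q\ge2$ is needed). We give a short proof of their theorem. It replaces a combinatorial study of all the coefficients of the numerator by the comparison of a single Laurent coefficient. The lower bound then holds for every rule with nodes in $[-1,1)$ and positive weights that integrates quadratics exactly. A separate short argument shows that the degree is exactly $q-1$ when one Gauss-Legendre rule is used on the whole circle.

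**Key words.** contour-integral eigensolver, filter function, Trapezoidal rule, Gauss-Legendre rule, decay rate.

**AMS subject classifications.** 41A20, 65D30, 65D32, 65F15.

## 1. Introduction.

This paper concerns the filter functions used to solve a non-Hermitian eigenvalue problem

$$Ax=\lambda x,\qquad A\in\mathbb C^{n\times n},$$

for the eigenvalues inside a circle. After a shift and a scaling, the circle is the unit circle. Contour-integral methods, such as the Sakurai-Sugiura method [10] and FEAST [9], start from

$$\phi(z)=\frac1{2\pi\mathbf i}\int_{|\mu|=1}\frac{\mathrm d\mu}{\mu-z}=\frac12\int_{-1}^1\frac{e^{\mathbf i\pi t}}{e^{\mathbf i\pi t}-z}\,\mathrm dt,\qquad \mathbf i=\sqrt{-1}, \tag{1.1}$$

which equals $1$ for $|z|<1$ and $0$ for $|z|>1$. A $q$-point quadrature rule replaces $\phi$ by a rational function $\tilde\phi=f/g$, where $g$ has degree $q$. If $f$ has degree $d_f$, then $|\tilde\phi(z)|$ is of order $|z|^{d_f-q}$ for large $|z|$. A small $d_f$ is therefore desirable for damping distant eigenvalues.

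Computations in [11, 12] favor the Trapezoidal rule in this setting. Its filter has a well-known closed form, the Butterworth filter; see [5, Section 3.2] and [1, Lemma 4.3]. Chen and Li [1] also prove that it is asymptotically optimal for a separation criterion of Zolotarev type. The work closest to ours is that of Ye, Xia, Chan, Cauley, and Balakrishnan [13]. Their main result on filters, [13, Theorem 2.2], states that $d_f=0$ for the Trapezoidal rule and $d_f\ge1$ for the Gauss-Legendre rule. (Their results on eigenvalue counts and complexity are separate and are not revisited here.)

The only earlier proof of the Gauss-Legendre statement that we know of is the one in [13]. It writes each coefficient of $f$ as a sum over subsets of the nodes. It then pairs subsets with their complements and uses the symmetry of the rule to relate the coefficients of $z^k$ and $z^{q-k}$ for every $1\le k\le q-1$. If $d_f=0$, these relations force the Legendre zeros to be the midpoints of a uniform partition of $[-1,1]$, which is taken to be evidently impossible.

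We have two tasks. The first and principal one is to simplify this proof. We keep from [13] the plan of deducing equal spacing from $d_f=0$, but obtain the spacing from one observation. If $f$ is constant, then a weighted average of the $q$th powers of the mapped nodes has modulus $1$, so these powers all coincide. The rule must then be the midpoint rule, which does not integrate $t^2$ exactly. No subset sums, symmetry, or estimates of Legendre zeros are needed.

The averaging step is familiar from probability, where it shows that a characteristic function attaining modulus $1$ away from the origin belongs to a lattice distribution [4, Section XV.1]. The intermediate conclusion, that $d_f=0$ forces equal spacing and equal weights, is a special case of the theory of Szegő quadrature [6, 8]. We prove it directly and use none of that theory.

The second task is to find the exact value of $d_f$ for the Gauss-Legendre rule. It is $q-1$, the largest possible value. We have not seen this stated elsewhere.

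Section 2 contains the complete proof of the theorem of [13]. Section 3 determines the exact degree, and Section 4 concludes. Throughout, we use the following conventions.

- A *rule* consists of nodes $-1\le t_1<\cdots<t_q<1$ and weights $w_j>0$ with $\sum_{j=1}^q w_j=2$.
- A rule is *exact* for $p$ if $\sum_{j=1}^q w_jp(t_j)=\int_{-1}^1p(t)\,\mathrm dt$.
- The *mapped nodes* $z_j=e^{\mathbf i\pi t_j}$ are $q$ distinct points of the unit circle.

## 2. Comparison of quadrature rules for the filter function.

Applying a rule to (1.1) gives

$$\tilde\phi(z)=\frac12\sum_{j=1}^q\frac{w_jz_j}{z_j-z}=\frac{f(z)}{g(z)},\qquad g(z)=\prod_{j=1}^q(z-z_j). \tag{2.1}$$

Since $\tilde\phi(0)=1$ and $\tilde\phi(\infty)=0$, we have $0\le d_f\le q-1$.

The Trapezoidal rule has $t_j=-1+2(j-1)/q$ and $w_j=2/q$. The Gauss-Legendre rule has distinct nodes in $(-1,1)$ and positive weights, and it is exact for all polynomials of degree at most $2q-1$ [3, Section 2.7]. Nothing else about it is used in this section.

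**THEOREM 2.1.** *Let $f$ be the numerator in (2.1).*

1. *For the Trapezoidal rule, $f(z)=(-1)^{q+1}$. Thus $d_f=0$, the smallest possible value.*
2. *For any rule (with positive weights summing to $2$) that is exact for $t$ and $t^2$, we have $d_f\ge1$. In particular, this holds for the Gauss-Legendre rule with $q\ge2$.*

*Proof.* Whenever $g$ has the form $z^q+c$, the identity $g'(z)/g(z)=\sum_j1/(z-z_j)$ gives

$$\frac1q\sum_{j=1}^q\frac{z_j}{z_j-z}=1-\frac{z\,g'(z)}{q\,g(z)}=\frac{c}{g(z)}. \tag{2.2}$$

For the Trapezoidal rule, $z_j^q=(-1)^q$, so $g(z)=z^q+(-1)^{q+1}$. The left side of (2.2) is then $\tilde\phi(z)$, which proves the first statement.

For the second, suppose that $f$ is a constant $c$. From $\tilde\phi(0)=1$ we get $|c|=|g(0)|=1$. For $|z|>1$, expand the two expressions in (2.1):

$$\tilde\phi(z)=-\sum_{k\ge1}\Big(\sum_{j=1}^q\frac{w_j}{2}z_j^k\Big)z^{-k},\qquad \frac{c}{g(z)}=cz^{-q}+\mathcal O(|z|^{-q-1}).$$

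Comparing the coefficients of $z^{-q}$ yields

$$\sum_{j=1}^q\frac{w_j}{2}\,z_j^q=-c. \tag{2.3}$$

An average, with positive weights, of points of the unit circle has modulus $1$ only if the points coincide. Hence $z_j^q=-c$ for all $j$, that is, $g(z)=z^q+c$.

The $z_j$ thus form a regular $q$-gon, so $t_{j+1}-t_j=h$, where $h=2/q$. Comparing the residues at $z_j$ in (2.1) and (2.2) gives $w_j=h$. Exactness for $t$ now gives $\sum_jt_j=0$, so the $t_j$ are the midpoints of the $q$ equal subintervals of $[-1,1]$. But then

$$\int_{-1}^1t^2\,\mathrm dt=\sum_{j=1}^q\int_{t_j-h/2}^{t_j+h/2}t^2\,\mathrm dt=\sum_{j=1}^q\Big(ht_j^2+\frac{h^3}{12}\Big)>\sum_{j=1}^qw_jt_j^2,$$

contrary to exactness for $t^2$. ∎

Theorem 2.1 contains [13, Theorem 2.2]. The condition $q\ge2$ is implicit there and cannot be dropped, since $d_f\le q-1$ forces $d_f=0$ when $q=1$.

## 3. Exact decay of the Gauss-Legendre filter.

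We now give a second, independent proof of the Gauss-Legendre statement, which also identifies $d_f$. The coefficient of $z^{q-1}$ in $f$ is

$$C=\lim_{z\to\infty}z\tilde\phi(z)=-\frac12\sum_{j=1}^qw_jz_j=-\frac12\sum_{j=1}^qw_j\cos(\pi t_j), \tag{3.1}$$

where the last step uses the symmetry $t_{q+1-j}=-t_j$, $w_{q+1-j}=w_j$ of the Gauss-Legendre rule. Since $\int_{-1}^1\cos(\pi t)\,\mathrm dt=0$, the question is whether the rule can be exact for $\cos(\pi t)$.

We pass to the variable $u=t^2$, a standard device for symmetric rules (see, e.g., [7]). Then $\cos(\pi t)=F(t^2)$, where $F$ is the entire function

$$F(u)=\cos(\pi\sqrt u)=\sum_{k\ge0}\frac{(-1)^k\pi^{2k}}{(2k)!}u^k .$$

The following lemma amounts to a classical positivity property of spherical Bessel functions. We include a direct proof.

**LEMMA 3.1.** *For $k\ge1$ and $0\le u<1$,*

$$0<(-1)^k\frac{F^{(k)}(u)}{k!}\le\frac{\pi^{2k}}{(2k)!}.$$

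*Proof.* We have

$$F'(u)=-\frac{\pi^2}{2}\cdot\frac{\sin(\pi\sqrt u)}{\pi\sqrt u}=-\frac{\pi^2}{2}\int_0^1F(s^2u)\,\mathrm ds,$$

with the quotient read as $1$ at $u=0$. The middle expression is negative on $[0,1)$. Differentiating $k$ times gives

$$F^{(k+1)}(u)=-\frac{\pi^2}{2}\int_0^1s^{2k}F^{(k)}(s^2u)\,\mathrm ds,$$

so $(-1)^kF^{(k)}>0$ on $[0,1)$ for all $k\ge1$, by induction. Each $(-1)^kF^{(k)}$ therefore has a negative derivative there, and its value at $0$ gives the upper bound. ∎

We also use the remainder formula for Hermite interpolation [2, Chapter III]. Let $F$ be real and smooth on an interval $I$, and let $u_1,\dots,u_q\in I$, with repetitions allowed. Let $p$ be the polynomial of degree less than $q$ that interpolates $F$ at these points, counted with multiplicity. Then for each $u\in I$ there is a $\xi\in I$ such that

$$F(u)-p(u)=\frac{F^{(q)}(\xi)}{q!}\prod_{j=1}^q(u-u_j). \tag{3.2}$$

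**THEOREM 3.2.** *For the $q$-point Gauss-Legendre rule on $[-1,1]$, $q\ge1$, the numerator in (2.1) has degree $d_f=q-1$. Its leading coefficient $C$ satisfies*

$$0<(-1)^qC\le\frac{\pi^{2q}}{(2q)!}.$$

*Proof.* Take $I=[0,1)$ and $u_j=t_j^2$ in (3.2), and let $E(t)=\cos(\pi t)-p(t^2)$. The polynomial $p(t^2)$ has degree at most $2q-2$, so the rule is exact for it. By (3.1),

$$\int_{-1}^1E(t)\,\mathrm dt=-\sum_{j=1}^qw_jp(t_j^2)=-\sum_{j=1}^qw_j\cos(\pi t_j)=2C.$$

By symmetry of the nodes,

$$\prod_{j=1}^q(t^2-t_j^2)=\prod_{j=1}^q(t-t_j)^2 .$$

Let $t\in(-1,1)$ be different from all the nodes. The right side is positive, and each factor on the left has modulus at most $1$. Thus (3.2) and Lemma 3.1 give

$$0<(-1)^qE(t)\le\frac{\pi^{2q}}{(2q)!}.$$

Integrating over $(-1,1)$ proves the bounds on $C$. In particular $C\ne0$, so $d_f=q-1$. ∎

For fixed $q$, the Gauss-Legendre filter therefore behaves like $C/z$ as $z\to\infty$, while the Trapezoidal filter is of order $|z|^{-q}$. This is an asymptotic comparison. The constant $C$ tends to zero rapidly with $q$, so the term $C/z$ need not dominate at moderate $|z|$.

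Theorem 3.2 concerns one Gauss-Legendre rule on the whole circle, as in [13]. FEAST is often run with a $q$-point rule on each half of the circle [5, Section 3.1], that is, with the $2q$ nodes $(t_j\pm1)/2$ and weights $w_j/2$. The mapped nodes are then $\pm\zeta_j$ with $\zeta_j^2=-z_j$, and the filter is

$$\frac14\sum_{j=1}^qw_j\Big(\frac{\zeta_j}{\zeta_j-z}+\frac{\zeta_j}{\zeta_j+z}\Big)=\frac12\sum_{j=1}^q\frac{w_jz_j}{z_j+z^2}=\tilde\phi(-z^2).$$

By Theorem 3.2, it decays exactly like $|z|^{-2}$.

## 4. Conclusions.

The comparison of the Trapezoidal and Gauss-Legendre filters in [13] follows from a logarithmic derivative, the single coefficient identity (2.3), and the error of the midpoint rule for $t^2$. The proof shows that a rule with positive weights cannot both attain the optimal decay $|z|^{-q}$ and integrate quadratics exactly. For one Gauss-Legendre rule on the whole circle, an interpolation argument shows further that the decay at infinity is exactly of order $|z|^{-1}$ for every $q$.
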